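\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}

\title{Queries, Tolerance, and Rounds in Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
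\maketitle

\begin{abstract}
In hypothesis selection, one must pick from $k$ known distributions one whose total variation distance to an unknown distribution is at most $C$ times the smallest such distance, plus $\alpha$. Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang (COLT 2020) asked how the number of statistical queries needed for this task depends on their tolerance $\tau$ and on the number of rounds $t$.

We give a nearly complete answer for randomized algorithms, constants $C\ge27$ and $\alpha\le1/4$, and $k^{-O(1)}\le\tau\le\alpha/60$. Every algorithm needs
\[
\tilde\Omega\big(\sqrt k+k\tau^2+k\tau/t^{5/2}\big)
\]
queries. For $t$ at least a fixed power of $\log k$, we give an algorithm that meets this bound with $\sqrt{kt}$ in place of $\sqrt k$. The lower bound is tight up to logarithmic factors for all such $t$ when $\tau\ge k^{-5/22}$. It is also tight for all $\tau$ in our range when $t$ is polylogarithmic or unrestricted. In the remaining cases with such $t$, the bounds differ by a factor of at most $\tilde O(k^{1/24})$. In particular, $\tilde\Theta(\sqrt k)$ queries are necessary and sufficient at small tolerance, and making the best use of a given tolerance can take polynomially many rounds.
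\end{abstract}

\section{Introduction}

Many statistical procedures end by choosing one model from a finite list. In \emph{hypothesis selection}, the list is a set $\Q$ of $k$ distributions, and the data come from a distribution $p$ that need not be in $\Q$. We want a member of $\Q$ that is about as close to $p$ as the best one. The classical solutions~\cite{Yat85,DL01} use the data only to estimate probabilities of events. They therefore work in the statistical query (SQ) model of Kearns~\cite{Kea98}, where an algorithm names bounded functions and is told their expectations up to a tolerance $\tau$.

This is what makes these solutions usable when data are distributed or private~\cite{KLNRS11}. In such settings an SQ algorithm has three separate costs. The number of queries is the number of statistics that must be aggregated. The tolerance determines how many people must contribute to each one. The number of rounds is how often the analyst must wait for answers before continuing.

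Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang~\cite{GKKNWZ20} showed that hypothesis selection under local differential privacy takes $\tilde\Theta(k)$ samples. Their algorithm asks $\tilde O(k)$ statistical queries of constant tolerance in $O(\log\log k)$ rounds. They noted that this does not determine the complexity in the SQ model, since the two models are only polynomially equivalent. They left open the precise relationship between queries, tolerance, and rounds.

A standard Fourier argument~\cite{BFJKMR94} shows that $\Omega(k\tau^2)$ queries are necessary. For small $\tau$ this is far from the upper bound. Can more accurate answers replace most of the $k$ comparisons, even when $p\notin\Q$? Could polylogarithmically many queries be enough? And does the answer depend on the number of rounds?

\subsection{Results, Techniques, and Discussion}

We begin with the quantity of interest. The model is described in Section~\ref{sec:pre}.

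\begin{definition}
Fix constants $C\ge1$ and $0<\alpha\le1/4$. An algorithm solves \emph{hypothesis selection} if, for every finite domain, every $\Q=\{q_1,\dots,q_k\}$, and every $p$, it outputs with probability at least $2/3$ some $\hat q\in\Q$ with
\[
\dtv(p,\hat q)\le C\min_i\dtv(p,q_i)+\alpha .
\]
Let $\SQ(k,\tau,t)$ be the least number of queries with which a randomized algorithm can do this, using tolerance $\tau$ and at most $t$ rounds. In \emph{$k$-wise simple hypothesis testing}, we are promised that $p\in\Q$ and that the hypotheses are pairwise $\alpha$-far, and we must identify $p$.
\end{definition}

Throughout, $k$ is large, hidden constants may depend on $C$ and $\alpha$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log k$. Our first result is a lower bound with three terms, of which the middle one is standard.

\begin{theorem}\label{thm:lb}
For every constant $C\ge1$, every $\tau\in(0,1]$, and every $t\ge1$,
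\[
\SQ(k,\tau,t)=\Omega\left(\frac{\sqrt k}{\log^2(k/\tau)}+k\tau^2+\frac{k\tau}{t^{5/2}\log^{3/2}k}\right).
\]
\end{theorem}

The other two terms arise only because $p$ may lie outside $\Q$, as the following contrast shows.

\begin{proposition}\label{prop:simple}
Let $\tau\le c/\log^{3/2}k$ for a small enough constant $c=c(\alpha)$. Then $k$-wise simple hypothesis testing can be solved in one round with $\tilde O(1+k\tau^2)$ queries. It needs $\Omega(1+k\tau^2)$ queries in any number of rounds.
\end{proposition}

Our main algorithmic result shows that each term of Theorem~\ref{thm:lb} has the right exponents, including the $5/2$.

\begin{theorem}\label{thm:ub}
Let $C\ge27$ and $\tau\le\alpha/60$. There is a constant $c_0$ such that, for all $t\ge\log^{c_0}k$,
\[
\SQ(k,\tau,t)=\tilde O\left(\sqrt{kt}+k\tau^2+\frac{k\tau}{t^{5/2}}\right).
\]
If $t\ge\sqrt k\log^{c_0}k$, then $\SQ(k,\tau,t)=\tilde O(\sqrt k+k\tau^2)$.
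\end{theorem}

\begin{corollary}\label{cor:main}
Let $C\ge27$, $k^{-O(1)}\le\tau\le\alpha/60$, and $t\ge\log^{c_0}k$. Then
\[
\SQ(k,\tau,t)=\tilde\Theta\left(\sqrt k+k\tau^2+\frac{k\tau}{t^{5/2}}\right)
\]
whenever $\tau\ge k^{-5/22}$, or $\tau\le k^{-1/2}$, or $t$ is polylogarithmic, or $t\ge\sqrt k\log^{c_0}k$. In all other cases the formula is correct within a factor of $\tilde O(k^{1/24})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ub} with $\min\{t,\lceil(\tau\sqrt k)^{1/3}\rceil\log^{c_0}k\}$ rounds. Up to logarithmic factors, this gives the displayed expression plus $k^{7/12}\tau^{1/6}$. The extra term is at most $k\tau^2$ if $\tau\ge k^{-5/22}$, and at most $\sqrt k$ if $\tau\le k^{-1/2}$. It is always at most $k^{1/24}\max\{\sqrt k,k\tau^2\}$. The two cases concerning $t$ follow directly from the theorems.
\end{proof}

With polylogarithmically many rounds, then, the number of queries falls only linearly with the tolerance. The quadratic rate $k\tau^2$ is attainable, but for $\tau\ge k^{-5/22}$ it takes $\tilde\Theta(\tau^{-2/5})$ rounds. This has a consequence for local privacy. Answering $N$ queries by randomized response, with separate users for each, takes about $N/\tau^2$ users. A protocol of this form with $\tilde O(k)$ users and only $N$ aggregated statistics needs $\tilde\Omega((k/N)^{1/5})$ rounds.

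For the lower bound on rounds, we contaminate a hypothesis with $T=t+1$ product distributions. Their mean vectors are $a(g_1-g_2),\dots,a(g_{T-1}-g_T),ag_T$, for independent Gaussian vectors $g_l$. The sum telescopes, so isolating one component only uncovers the next. The components not yet reached have a nonlinear effect of about $a^2/\sqrt T$ on a query, which the oracle can hide when $a^2\approx\tau\sqrt T$. The last component has weight about $1/T$, and given all the others its mean still has variance $a^2/T$ per coordinate. The hypothesis is therefore masked by noise of variance $a^2/T^3\approx\tau/T^{5/2}$.

Our algorithms simulate the comparisons of~\cite{GKKNWZ20}. A batch of comparisons is a vector of $\tilde O(k)$ expectations. If we know this vector up to a small Euclidean error, a short sketch recovers every coordinate. Contamination prevents this, so we first reweight $p$ in a way that barely changes the best hypothesis.

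We find the weights by a momentum method with step size $1/\lambda$, which after $T$ steps leaves a squared error of $\lambda/T^2$. A step can fail only along a direction of variance greater than $\lambda$. We then delete the points responsible. Deletion can only lower the energy in our analysis, so a failure costs two rounds and no momentum is lost. A preliminary phase ensures that there are only about $(\tau/\lambda)^2$ failures. Taking $\lambda\approx\tau/\sqrt T$ again gives $\tau/T^{5/2}$.

We do not close the gap of $k^{1/24}$ in Corollary~\ref{cor:main}. Our upper bounds also do not cover fewer than polylogarithmically many rounds or factors $C<27$, and we do not track the dependence on $\alpha$.

\subsection{Related Work}

The closest work is~\cite{GKKNWZ20}. Pour, Ashtiani, and Asoodeh~\cite{PAA24} improved its algorithm to $O(k)$ queries and factor $9$. Kamath, Pour, Regehr, and Woodruff~\cite{KPRW25} gave a non-adaptive algorithm with $\tilde O(k^{3/2})$ queries. Another line of work obtains the optimal factor $3$ in nearly linear time~\cite{ABS24,AACS25,KST26,AACSSZ26}. None of these algorithms uses a sublinear number of queries. Feldman~\cite{Fel17} characterizes the SQ complexity of general search problems by reconstructing $p$ with multiplicative weights. That characterization places no limit on rounds and loses a factor that depends on $\tau$ and on the class of inputs. Our algorithm in Section~\ref{sec:base} is in the same spirit.

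Filtering comes from robust statistics~\cite{DKKLMS16}. Section~\ref{sec:prep} adapts the use of sketched matrix functions as outlier scores~\cite{DHL19,DKPP22} to bounded queries with adversarial errors. Section~\ref{sec:mom} uses Nesterov's extrapolation step~\cite{Nes83}. A rate of $t^{-5/2}$, obtained from acceleration together with a Frobenius-norm potential, also appears in the quasi-Newton method of Jiang and Mokhtari~\cite{JM23}. Our final sketch is CountSketch~\cite{CCF04}.

The telescoping construction is modeled on the chain functions used in lower bounds for first-order and parallel optimization~\cite{NY83,Nem94}. Lemma~\ref{lem:gauss} is a variant of an argument from adaptive sensing~\cite{ACD13}. The $\sqrt k$ bound combines moment matching~\cite{DKS17} with the small-ball method~\cite{KM15}.

\section{Preliminaries}\label{sec:pre}

For a distribution $p$ on a finite set $\X$, and a function $f$ with scalar, vector, or matrix values, write $p(f)=\E_{x\sim p}f(x)$. Then $\dtv(p,q)$ is the maximum of $p(f)-q(f)$ over $f:\X\to[0,1]$. We write $|v|$ for the Euclidean norm and $\clip_b$ for truncation to $[-b,b]$, and we set $L=\ln k$. The letter $K$ denotes a large constant, which may change from one statement to the next.

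\begin{definition}[\cite{Kea98}]
A \emph{statistical query} is a function $f:\X\to[-1,1]$. A \emph{valid answer} is any number within $\tau$ of $p(f)$. In each \emph{round}, the algorithm submits a batch of queries and then receives valid answers to them. The answers may depend on everything that has happened so far, but not on the algorithm's future coins.
\end{definition}

We use three known facts. The first follows from Kashin's representation.

\begin{fact}[\cite{FGV17}]\label{fact:vec}
If $\phi$ maps $\X$ to the unit ball of $\R^n$, then one round of $O(n)$ queries determines $p(\phi)$ up to Euclidean error $O(\tau)$.
\end{fact}

The second is the matrix deviation inequality, applied to an ellipsoid.

\begin{fact}[\cite{LMPV17}]\label{fact:dev}
Let $G$ be an $n\times m$ standard Gaussian matrix, and let $\Sigma\succeq0$ have trace at most $1$. With probability at least $1-2/k$, every $v=\Sigma^{1/2}u$ with $|u|\le1$ satisfies $\big||Gv|-\sqrt n|v|\big|\le K\sqrt L$.
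\end{fact}

The third is Jensen's trace inequality, whose short proof we include.

\begin{fact}\label{fact:jensen}
Let $f$ be convex on $[0,\infty)$ with $f(0)=0$, and let $0\preceq\Sigma'\preceq\Sigma$. Write $\Sigma'=\Sigma^{1/2}W\Sigma^{1/2}$ with $0\preceq W\preceq I$. Then $\Tr f(\Sigma')\le\Tr(Wf(\Sigma))$. Consequently, $\Tr f(\Sigma')+\Tr f(\Sigma-\Sigma')\le\Tr f(\Sigma)$.
\end{fact}

\begin{proof}
The matrix $W^{1/2}\Sigma W^{1/2}$ has the same spectrum as $\Sigma'$. For each vector $u$ in an orthonormal eigenbasis of it, $w=W^{1/2}u$ has norm at most $1$, so $f(w^\top\Sigma w)\le w^\top f(\Sigma)w$. Summing gives the first claim. For the second, add the same inequality for $I-W$.
\end{proof}

\section{Lower Bounds for Hypothesis Selection with Statistical Queries}\label{sec:lb}

In this section we prove Theorem~\ref{thm:lb}, one term at a time. Let $\X=\{\pm1\}^k$, and let $q_i$ be uniform on $\{x:x_i=1\}$, so that the hypotheses are at pairwise distance $1/2$. Set $\eta=1/(10C)$. If $\dtv(p,q_i)\le\eta$, then every other hypothesis is at distance at least $0.4>C\eta+\alpha$ from $p$. The algorithm must therefore output $i$.

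For $m\in[-1,1]^k$, let $P_m$ be the product distribution with mean $m$. We identify a query $f$ with its multilinear extension, and write $\nabla f=(\hat f(1),\dots,\hat f(k))$ for its degree-one Fourier coefficients. Then
\[
P_m(f)=f(m),\qquad q_i(f)=f(0)+\hat f(i),\qquad \sum_{S}\hat f(S)^2\le1 .
\]

We choose $i$ uniformly at random, and we describe a random $p$ together with a random rule for answering queries. Suppose that, with probability at least $9/10$, $p$ is a distribution within $\eta$ of $q_i$ and all answers are valid. Then a correct algorithm outputs $i$ with probability at least $2/3-1/10>1/2$. So it suffices to show that every deterministic algorithm with $N$ queries outputs $i$ with probability at most $1/2$.

The middle term is immediate~\cite{BFJKMR94}. Take $p=q_i$ and answer each query with $f(0)$. An answer is invalid for at most $\tau^{-2}$ values of $i$, and the output does not depend on $i$. Hence $N\ge k\tau^2/10$. This also proves the lower bound in Proposition~\ref{prop:simple}.

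For the other two terms, we hide $\hat f(i)$ behind Gaussian noise.

\begin{lemma}\label{lem:gauss}
Let $Y$ be a standard Gaussian vector independent of $i$. Suppose that the answer to the $j$th query $f_j$ is a fixed function of
\[
A_j=c_j+(1-\eta)\hat f_j(i)+\ip{w_j}{Y},
\]
where $f_j$, $c_j$, and $w_j$ are determined by $A_1,\dots,A_{j-1}$. Suppose also that, on every run,
\begin{equation}\label{eq:dom}
\Big|\sum_j\beta_jw_j\Big|\ge\rho\,\Big|\sum_j\beta_j\nabla f_j\Big|\qquad\text{for all }\beta\in\R^N .
\end{equation}
If $N\le\rho^2k/4$, then the algorithm outputs $i$ with probability at most $1/4+1/k$.
\end{lemma}

\begin{proof}
Let $\mathbf P_i$ be the law of $(A_1,\dots,A_N)$ given $i$. Let $\mathbf P_0$ be its law when the terms $\hat f_j(i)$ are omitted. Subtract from $w_j$ its projection on the span of $w_1,\dots,w_{j-1}$, and call the result $w_j'$. Subtract the same linear combination from $\nabla f_j$ and from $A_j-c_j$, obtaining $v_j$ and $A_j'$. By~\eqref{eq:dom}, $|v_j|\le|w_j'|/\rho$.

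Given the past, $A_j'$ is Gaussian with variance $|w_j'|^2$. Its mean is $0$ under $\mathbf P_0$ and $(1-\eta)v_j(i)$ under $\mathbf P_i$. If $w_j'=0$, then $v_j=0$ and the two conditional laws agree. Otherwise their KL divergences, summed over $i$, total at most $|v_j|^2/(2|w_j'|^2)\le1/(2\rho^2)$. By the chain rule,
\[
\frac1k\sum_iD_{\mathrm{KL}}(\mathbf P_0\|\mathbf P_i)\le\frac{N}{2\rho^2k}\le\frac18 .
\]
By Pinsker's inequality, the average of $\dtv(\mathbf P_0,\mathbf P_i)$ is at most $1/4$. Under $\mathbf P_0$ the output equals $i$ with probability $1/k$.
\end{proof}

\subsection{A Lower Bound for $t$-Round Algorithms}

Let $T=t+1$. We may assume that $N\le k$, $T\le k$, and $\tau\sqrt T\le1$. Otherwise the third term of Theorem~\ref{thm:lb} is trivial or is dominated by the second. Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\R^k$, let $g_{T+1}=0$, and define
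\[
a^2=\frac{\tau\sqrt T}{KL^{3/2}},\qquad m_l=a(g_l-g_{l+1}),\qquad p=(1-\eta)q_i+\frac\eta T\sum_{l=1}^TP_{m_l}.
\]
With probability $1-o(1)$, all the $m_l$ lie in $[-1,1]^k$, and then $p$ is a distribution within $\eta$ of $q_i$. In round $j$, we answer a query $f$ with
\begin{equation}\label{eq:ans}
(1-\eta)q_i(f)+\frac\eta T\sum_{l\le j}f(m_l)+\frac\eta T\sum_{l>j}\big(f(0)+\ip{\nabla f}{m_l}\big).
\end{equation}

We first show that these answers are valid. Since $\sum_{l>j}m_l=ag_{j+1}$, the answers up to round $j$ depend only on $i$ and $g_1,\dots,g_{j+1}$. The queries of round $j$ thus depend only on $i$ and $g_1,\dots,g_j$, so they are independent of $(m_l)_{l>j}$. Fix such a query, and let $R(m)=f(m)-f(0)-\ip{\nabla f}{m}$. The error of~\eqref{eq:ans} is $\frac\eta T|\sum_{l>j}R(m_l)|$.

Each $m_l$ has i.i.d.\ centered Gaussian coordinates of variance at most $2a^2$, so $\E R(m_l)=0$. Take $r=2L$, so that $2ra^2\le1$. Gaussian hypercontractivity~\cite{OD14} gives
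\[
\|R(m_l)\|_r^2\le\sum_{|S|\ge2}(2ra^2)^{|S|}\hat f(S)^2\le(2ra^2)^2 .
\]
The $m_l$ with $l$ even are independent, and so are those with $l$ odd. For independent centered variables, the Marcinkiewicz--Zygmund inequality gives $\|\sum_lZ_l\|_r^2=O(r)\sum_l\|Z_l\|_r^2$. The error therefore has $r$-norm $O(r^{3/2}a^2/\sqrt T)=O(\tau/K)$. For large $K$, it exceeds $\tau$ with probability at most $e^{-r}=k^{-2}$. By a union bound, all answers are valid with probability $1-o(1)$.

We now show that the answers do not reveal $i$. Condition on $m_1,\dots,m_{T-1}$. The vector $Y=T^{-1/2}\sum_{l\le T}g_l$ is standard Gaussian and independent of these differences. Moreover, $m_T$ equals $aY/\sqrt T$ plus a function of them. Since $j<T$ in every round, $m_T$ enters~\eqref{eq:ans} only linearly. So Lemma~\ref{lem:gauss} applies with $w=\rho\nabla f$ for each query $f$, where $\rho=\eta a/T^{3/2}$. A correct algorithm must have
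\[
N>\frac{\rho^2k}4=\frac{\eta^2k\tau}{4KL^{3/2}T^{5/2}},
\]
which gives the third term. \qed

\subsection{A Lower Bound at Small Tolerance}

Let $\ell=\ln(k/\tau)$, and assume that $N\le k$. Set $D=\lceil K\ell\rceil$, $M=\lceil KN\ell\rceil$, and $b=1/\sqrt{K\ell}$. Bernstein's inequality states that $|P'(0)|\le2D\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $D$. By duality, there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation $\|\omega\|\le2D$, such that $\int P\,d\omega=P'(0)$ for all these polynomials. In particular, $\int d\omega=0$ and $\|\omega\|\ge1$.

Draw $g_1,\dots,g_M$ uniformly from $\{\pm1\}^k$, draw standard Gaussians $\xi_1,\dots,\xi_M$, and let
\[
p=(1-\eta)q_i+\frac{\eta}{M\|\omega\|}\sum_{s=1}^M\int P_{ug_s}\,d\big(|\omega|+b\xi_s\omega\big)(u).
\]
To answer $f_j$, we draw a fresh standard Gaussian $\zeta_j$, form $A_j=p(f_j)+b\tau\zeta_j/2$, and return the nearest point of $\tau\mathbb Z\cap[-2,2]$. With probability $1-o(1)$, all $|b\xi_s|$ and $|b\zeta_j|$ are at most $1$. Then $p$ is a distribution within $\eta$ of $q_i$, and all answers are valid.

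Given the $g_s$, the answers have the form in Lemma~\ref{lem:gauss}, with $Y=(\xi,\zeta)$ and
\[
w_j=\Big(\gamma H_j(g_1),\dots,\gamma H_j(g_M),\ \tfrac{b\tau}2e_j\Big),\qquad H_j(g)=\int f_j(ug)\,d\omega(u),\qquad\gamma=\frac{\eta b}{M\|\omega\|}.
\]
It remains to verify~\eqref{eq:dom}. Because of the rounding, the algorithm has at most $(5/\tau)^N$ possible query sequences, and this set does not depend on the $g_s$. Fix one sequence. By the choice of $\omega$, we have $H_j(g)=\ip{\nabla f_j}{g}+R_j(g)$, where $R_j$ contains only degrees above $D$. By Parseval's identity, $\E R_j(g)^2\le\epsilon^2$, where $\epsilon=2D\,2^{-D}\le\tau/3$.

With probability $1-e^{-\Omega(M)}$, with an absolute implied constant, both of the following hold.
\begin{enumerate}
\item For every $v$ in the span of the $\nabla f_j$, at least $M/8$ indices $s$ have $|\ip v{g_s}|\ge|v|/2$. For a fixed $v$ and $s$, this has probability at least $3/16$ by the Paley--Zygmund inequality. These events form a class of VC dimension $O(N)$, so uniform convergence applies.
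\item At most $M/16$ indices $s$ have $\sum_jR_j(g_s)^2>32N\epsilon^2$. This follows from the Markov and Chernoff inequalities.
\end{enumerate}
For large $K$, a union bound shows that with probability $1-o(1)$ they hold for all query sequences.

Now let $\beta\in\R^N$ and $v=\sum_j\beta_j\nabla f_j$. At least $M/16$ indices satisfy the inequality in the first item and not the one in the second. Using $(x+y)^2\ge x^2/2-y^2$ on these indices,
\[
\Big|\sum_j\beta_jw_j\Big|^2\ge\frac{\gamma^2M}{16}\Big(\frac{|v|^2}8-32N\epsilon^2|\beta|^2\Big)+\frac{b^2\tau^2}4|\beta|^2\ge\frac{\gamma^2M}{128}|v|^2 .
\]
The last step uses $2\gamma^2MN\epsilon^2\le2b^2\epsilon^2\le b^2\tau^2/4$. So~\eqref{eq:dom} holds with $\rho^2=\gamma^2M/128=\Omega(1/(N\ell^4))$. By Lemma~\ref{lem:gauss}, a correct algorithm has $N>\rho^2k/4$, that is, $N=\Omega(\sqrt k/\ell^2)$. This completes the proof of Theorem~\ref{thm:lb}. \qed

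\section{Non-Adaptive Simple Hypothesis Testing}\label{sec:simple}

We prove the upper bound in Proposition~\ref{prop:simple} by sketching a version of the flattened log-likelihoods of~\cite{GKKNWZ20}. Let $\bar q$ be the average of the hypotheses. On its support, define
\[
f_i=\frac{\ln(1+q_i/\bar q)}{\ln(1+k)}\in[0,1].
\]
With $r_i=(q_i+\bar q)/2$, Pinsker's inequality gives, for $i\ne j$,
\[
(q_i-q_j)(f_i-f_j)=\frac{2\big(D_{\mathrm{KL}}(r_i\|r_j)+D_{\mathrm{KL}}(r_j\|r_i)\big)}{\ln(1+k)}\ge2\Delta,\qquad\Delta=\frac{\alpha^2}{\ln(1+k)} .
\]
So the expectations of $f_i$, or those of $f_j$, differ by at least $\Delta$ under $q_i$ and $q_j$.

Split the $f_i$ into $\lceil k/s\rceil$ blocks of size at most $s$, where $s\le k$. For each block, take a sum with random signs and clip it at $b=\sqrt{KsL}$. One query estimates the expectation of this function within $b\tau$. We take $s$ as large as possible subject to $b\tau<\Delta/4$, which gives $\tilde O(1+k\tau^2)$ blocks.

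Fix a pair $i\ne j$, and consider the block containing a function that separates it. The expectations of the unclipped sum differ by at least $\Delta$ with probability at least $1/2$. By the Hoeffding and Markov inequalities, clipping changes this difference by at most $\Delta/2$ with probability $1-o(1)$. We repeat the construction $O(L)$ times in parallel. With probability $1-o(1)$, every pair is then separated by at least $\Delta/2>2b\tau$ on some clipped sum, and only $p$ is consistent with the answers. \qed

\section{Hypothesis Selection via Filtering}\label{sec:ub}

In this section we prove Theorem~\ref{thm:ub}. Section~\ref{sec:red} reduces hypothesis selection to a reweighting problem. Section~\ref{sec:base} solves that problem with one query per round, and Section~\ref{sec:fast} solves it in few rounds. We may assume that $\tau\ge1/k$, since the claimed bounds do not improve below that value. We set $\delta=\alpha/104$, so that $\tau\le2\delta$.

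\subsection{Filters and Their Connection to Hypothesis Selection}\label{sec:red}

\begin{definition}
A \emph{$(\sigma,\rho)$-filter} is given a map $\phi$ from $\X$ to the unit ball of $\R^m$ and a distribution $\nu$ with $\nu(\phi\phi^\top)\preceq\sigma^2I$. It makes queries to $p$ and, with probability at least $1-L^{-2}$, returns $z:\X\to[0,1]$ such that
\[
\nu(1-z)\le\delta\qquad\text{and}\qquad|p(z\phi)|\le\rho .
\]
\end{definition}

No relation between $p$ and $\nu$ is assumed. From now on, $q^*$ is a hypothesis closest to $p$, and $\eta=\dtv(p,q^*)$.

\begin{lemma}\label{lem:batch}
Let $\tau\le\sigma\le\rho$, and let $A_1,\dots,A_m\subseteq\X$ with $m\le k^2$. With probability $1-O(1/L)$, we can compute numbers $\ell_e$ such that $|\ell_e-q^*(A_e)|\le\eta+4\delta$ for all $e$. This takes $O(L)$ calls to a $(\sigma,\rho)$-filter, and $\tilde O(1+\sigma^{-2}+m\rho^2)$ further queries in $O(L)$ further rounds.
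\end{lemma}

\begin{proof}
We keep a list of hypotheses, initially all of $\Q$, and proceed in passes. In each pass, let $\nu$ be the average of the list, and let $F(x)=m^{-1/2}(\one_{A_e}(x))_{e\le m}$. Let $P$ project onto the eigenvectors of $\nu(FF^\top)$ with eigenvalue above $\sigma^2$. Since the trace is at most $1$, the rank of $P$ is at most $\sigma^{-2}$. Run the filter on $\phi=(I-P)F$ to obtain $z$, and estimate $p(zPF)$ by Fact~\ref{fact:vec}. Writing $\mu_e=p(z\one_{A_e})$, we now know a vector $w$ with
\[
\frac1m\sum_e(\mu_e-w_e)^2=O(\rho^2).
\]

Next we estimate every $\mu_e$ within $2\delta$. Let $s=\min\{m,\lfloor c/(\rho^2L)\rfloor\}$ for a small constant $c$. If $s=0$, we can afford to query each $\mu_e$ directly. Otherwise, order $[m]$ at random, cut it into consecutive blocks of size $s$ (the last may be smaller), and draw random signs $\epsilon_e$. For each block $B$, query
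\[
p\Big(z\cdot\clip_b\sum_{e\in B}\epsilon_e\one_{A_e}\Big),\qquad b=\sqrt{KsL},
\]
and call the answer $a_B$. For $e\in B$, our estimate of $\mu_e$ is $w_e+\epsilon_e\big(a_B-\sum_{e'\in B}\epsilon_{e'}w_{e'}\big)$.

Its error has three sources. The oracle contributes at most $b\tau\le\delta$. Clipping contributes $o(1)$ in expectation, by Hoeffding's inequality. The other members of the block contribute a centered term of variance $O(s\rho^2)=o(1)$. The last two depend only on the fresh coins, and they total at most $\delta$ with probability $1-o(1)$. Taking medians over $O(L)$ parallel repetitions makes all $m$ estimates accurate to $2\delta$ with probability $1-1/k$.

To end the pass, we remove from the list every $q_i$ with $q_i(1-z)\le2\delta$. By Markov's inequality this is at least half of the list, so there are $O(L)$ passes. Let $\ell_e$ be the largest estimate obtained for $e$ in any pass. In every pass, $\mu_e\le p(A_e)\le q^*(A_e)+\eta$. In the pass that removes $q^*$,
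\[
\mu_e\ge q^*(z\one_{A_e})-\eta\ge q^*(A_e)-2\delta-\eta .
\]
Adding the estimation error of $2\delta$ proves the lemma.
\end{proof}

We combine this with the following result.

\begin{theorem}[{\cite[Section 5.4]{GKKNWZ20}}]\label{thm:gopi}
Suppose $k$ items have unknown real values. A comparison returns the larger of two items if their values differ by more than $1$, and is otherwise decided by an adaptive adversary. There is an algorithm that makes $O(k\log\log k)$ comparisons in $O(\log\log k)$ rounds and, with probability at least $9/10$, returns an item whose value is within $3$ of the maximum.
\end{theorem}

\begin{corollary}\label{cor:red}
Let $\tau\le\sigma\le1$, and suppose there is a $(\sigma,\tilde O(\sigma))$-filter that uses $N$ queries in $T$ rounds. Then hypothesis selection with $C=27$ can be solved with $\tilde O(N+\sigma^{-2}+k\sigma^2)$ queries in $\tilde O(T)$ rounds.
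\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:gopi}, using Lemma~\ref{lem:batch} once in each of its rounds. With probability $1-o(1)$, all these uses succeed. To compare $q_i$ and $q_j$, take $A=\{x:q_i(x)>q_j(x)\}$ and choose the hypothesis whose mass on $A$ is closer to the estimate $\ell$.

Let $d_i=\dtv(q_i,q^*)+\eta+4\delta$. If $q_j$ wins, then $\dtv(q_i,q_j)\le2|q_i(A)-\ell|\le2d_i$, and hence $d_j\le3d_i$. The comparisons are thus legal for the values $-\log_3d_i$. The output $q_j$ has $d_j\le27(\eta+4\delta)$, and so $\dtv(p,q_j)\le d_j-4\delta\le27\eta+104\delta=27\eta+\alpha$.
\end{proof}

\subsection{A Baseline Filter with Many Rounds}\label{sec:base}

Our first filter is stochastic gradient descent along random directions.

\begin{lemma}\label{lem:sgd}
For $\tau\le\sigma\le1$, there is a $(\sigma,\tilde O(\sigma))$-filter that uses $n=\lceil\sigma^{-2}\rceil$ queries.
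\end{lemma}

\begin{proof}
Let $h$ be the function with $h(-1)=0$ and $h'(u)=\min\{1,(1+u)_+\}$. It is nonnegative, its derivative is $1$-Lipschitz, and $h(0)=1/2$. Set $b=\sqrt{KL}$ and $\gamma=L^{-2}$, and start from the function $u_1\equiv0$. In step $j\le n$, draw a standard Gaussian vector $g_j$, and let $\xi_j=\clip_b\ip{g_j}\phi$ and $z_j=h'(u_j)$. One query gives $\hat a_j$ within $b\tau$ of $a_j=p(z_j\xi_j)$. Set $u_{j+1}=u_j-\gamma\hat a_j\xi_j$. At the end, return $z_j$ for a uniformly random $j\le n$.

Since $\gamma b^2\le1/2$ and $2a_j\hat a_j\ge a_j^2+\hat a_j^2-b^2\tau^2$,
\[
p(h(u_{j+1}))-p(h(u_j))\le-\gamma a_j\hat a_j+\frac{\gamma^2b^2\hat a_j^2}2\le-\frac\gamma4(a_j^2+\hat a_j^2)+\frac{\gamma b^2\tau^2}2 .
\]
Summing, and using $n\tau^2\le2$, gives $\sum_j(a_j^2+\hat a_j^2)\le4/\gamma$. Without clipping, $a_j$ would equal $\ip{g_j}{p(z_j\phi)}$, and clipping changes it by at most $k^{-4}$ in mean square. Hence $\E|p(z_j\phi)|^2\le2\E a_j^2+2k^{-4}$. The average over $j$ is $O(L^2\sigma^2)$, and Markov's inequality gives the required bound on $|p(z\phi)|$.

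With probability $1-O(1/k)$, the points at which clipping ever occurs have $\nu$-mass $o(1)$. At all other points, $u_j=-\gamma\sum_{l<j}\hat a_l\ip{g_l}\phi$. Apply Fact~\ref{fact:dev} to $\nu(\phi\phi^\top)$ and the matrix with rows $g_l$. With probability $1-O(1/k)$, this sum has $L^2(\nu)$ norm at most $\gamma\sqrt{4/\gamma}\,(\sqrt n\sigma+K\sqrt L)=o(1)$ for every $j$. Since $1-h'(u)\le|u|$, we get $\nu(1-z_j)=o(1)$.
\end{proof}

Taking $\sigma=\max\{\tau,k^{-1/4}\}$ in Corollary~\ref{cor:red} proves the second statement of Theorem~\ref{thm:ub}.

\subsection{A Filter with Few Rounds}\label{sec:fast}

\begin{lemma}\label{lem:fast}
Let $T\ge1$ be an integer, and let $\max\{\tau^2,\tau/T^{5/2}\}\le\sigma^2\le1$. There is a $(\sigma,\tilde O(\sigma))$-filter that uses $\tilde O(T/\sigma^2)$ queries in $\tilde O(T)$ rounds.
\end{lemma}

This implies the first statement of Theorem~\ref{thm:ub}. Take $T=\lfloor t/\log^{c_0}k\rfloor$ and
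\[
\sigma^2=\max\big\{\tau^2,\ \tau/T^{5/2},\ \sqrt{T/k}\big\},
\]
and apply Corollary~\ref{cor:red}. We may assume $T\le k$, since otherwise the second statement applies.

To prove the lemma, we first reduce the dimension. Let $G$ be an $n\times m$ standard Gaussian matrix with $n=\lceil K^2L/\sigma^2\rceil$. Set $\psi=G\phi/(2\sqrt n)$ and $S_0=\{x:|\psi(x)|\le1\}$. Apply Fact~\ref{fact:dev} to $\nu(\phi\phi^\top)$ and to $p(\phi\phi^\top)$. By Cauchy--Schwarz, the second ellipsoid contains $p(z\phi)$ for every $z:\X\to[0,1]$. Also, each $x$ lies outside $S_0$ with probability at most $e^{-n/2}$. So, with probability $1-O(1/k)$,
\begin{equation}\label{eq:sketch}
\nu(\psi\psi^\top)\preceq\sigma^2I,\qquad\nu(S_0)\ge1-\tfrac1k,\qquad|p(z\phi)|\le2|p(z\psi)|+\sigma\ \text{ for all }z:\X\to[0,1].
\end{equation}
We assume~\eqref{eq:sketch} from now on. For $S\subseteq S_0$, write $\Sigma_S=p(\one_S\psi\psi^\top)$.

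\subsubsection{Bounding the Number of High-Variance Directions}\label{sec:prep}

The first phase deletes points until only about $(\tau/\lambda_0)^2$ directions have variance much above a target $\lambda_0$. The target may be smaller than $\tau$.

\begin{lemma}\label{lem:prep}
Let $L^2\sigma^2\le\lambda_0\le1$, and let $J=\lceil\log_4(n/\tau^2)\rceil=O(L)$. In $\tilde O(1+\tau^2/\lambda_0^2)$ rounds of $O(n)$ queries each, with probability at least $1-L^{-3}$, we can find $S\subseteq S_0$ such that
\[
\nu(S_0\setminus S)=O(1/L)\qquad\text{and}\qquad\Tr(\Sigma_S-2J\lambda_0I)_+=\tilde O(\tau^2/\lambda_0).
\]
\end{lemma}

\begin{proof}
For $\lambda_0\le\lambda\le1$, define
\[
f(x)=x\Big(\frac x{x+\lambda}\Big)^{2J},\qquad\Phi_\lambda(S)=\Tr f(\Sigma_S).
\]
The function $f$ is convex, because it is the perspective of $u^{2J+1}$ evaluated at $(x,x+\lambda)$. By Bernoulli's inequality, $f(x)\ge(x-2J\lambda)_+$. We describe a \emph{pass} that reduces $\Phi=\Phi_\lambda(S)$, given a bound $\Lambda\ge\|\Sigma_S\|$. Within the pass, write $\Sigma=\Sigma_S$, and take norms and inner products of functions in $L^2(\one_Sp)$.

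\medskip\noindent\emph{The ideal score.}
Let $R=\Sigma(\Sigma+\lambda I)^{-1}$, and draw a standard Gaussian $g\in\R^n$. For $0\le j\le J$, put $v_j=R^jg$ and $y_j=\ip{v_j}\psi$. For $j<J$, put $r_j=y_j-y_{j+1}$. Then
\begin{equation}\label{eq:ridge}
\lambda v_{j+1}=p(\one_Sr_j\psi).
\end{equation}
For $x\in S$, the value $y_j(x)$ is a centered Gaussian of variance $|R^j\psi(x)|^2\le1$. Let $b=\sqrt{KL}$, and call $x$ \emph{exceptional} if $\max_j|y_j(x)|>b/4$. With probability at least $1-1/k$, the restriction of $\max_j|y_j|$ to the exceptional points has norm at most $\tau$. We work on this event. It implies $\|r_j-\clip_br_j\|\le2\tau$.

\medskip\noindent\emph{Computing the score.}
We know $\hat y_0=y_0$. Given a function $\hat y_j$, consider
\[
\Gamma(v)=\lambda v-p\big(\one_S\clip_b(\hat y_j-\ip v\psi)\,\psi\big).
\]
This is the gradient of a $\lambda$-strongly convex, $(\Lambda+\lambda)$-smooth function. By Fact~\ref{fact:vec}, one round evaluates it within some $\kappa=O(b\tau)$, and we take $\kappa\ge2\tau$. Run gradient descent from $0$ with step size $1/(\Lambda+\lambda)$, and stop when the measured gradient has norm at most $4\kappa$.

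Until we stop, $|\Gamma|>3\kappa$, and each step lowers the function by at least $(|\Gamma|^2-\kappa^2)/(2(\Lambda+\lambda))$. This is an $\Omega(\lambda/(\Lambda+\lambda))$ fraction of the gap to the minimum. The initial gap is at most $b^2/(2\lambda)$, so we stop within $O(L(1+\Lambda/\lambda))$ rounds, at a point $\hat v_{j+1}$ with $|\Gamma(\hat v_{j+1})|\le5\kappa$. Set
\[
a_j=\hat y_j-\ip{\hat v_{j+1}}\psi,\qquad\hat y_{j+1}=\hat y_j-\clip_ba_j .
\]

To bound the error, let $e_j=\hat y_j-y_j$, $d=\hat v_{j+1}-v_{j+1}$, and $\Delta_j=\clip_ba_j-\clip_br_j$. By~\eqref{eq:ridge}, $\lambda d=p(\one_S\Delta_j\psi)+\zeta$ with $|\zeta|\le6\kappa$. Clipping is monotone and $1$-Lipschitz, so pointwise
\[
\Delta_j^2\le\Delta_j(a_j-r_j)=\Delta_j(e_j-\ip d\psi).
\]
Integrating gives $\|\Delta_j\|^2\le\ip{\Delta_j}{e_j}-\lambda|d|^2+\ip\zeta d$, and hence
\[
\|e_j-\Delta_j\|^2+\|\Delta_j\|^2+\lambda|d|^2\le\|e_j\|^2+36\kappa^2/\lambda .
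\]
Also $e_0=0$ and $e_{j+1}=e_j-\Delta_j+(r_j-\clip_br_j)$. By induction, for all $j<J$,
\begin{equation}\label{eq:err}
\|e_j\|^2+\|\Delta_j\|^2+\lambda|\hat v_{j+1}-v_{j+1}|^2=O(J^2\kappa^2/\lambda)=\tilde O(\tau^2/\lambda).
\end{equation}

\medskip\noindent\emph{Deleting points.}
The pass ends by replacing $S$ with
\[
S'=\{x\in S:\ip{\hat v_J}{\psi(x)}^2\le c\lambda|\hat v_J|^2\},\qquad c=1/6000 .
\]
By~\eqref{eq:sketch}, this removes $\nu$-mass at most $\sigma^2/(c\lambda)$. At every point of $S$ that is not exceptional,
\[
|y_J|\le|\ip{\hat v_J}\psi|+|\Delta_{J-1}|+|e_{J-1}| .
\]
Indeed, $|r_{J-1}|\le b/2$ at such a point. If $|a_{J-1}|\le b$, then $y_J-\ip{\hat v_J}\psi=\Delta_{J-1}-e_{J-1}$. Otherwise $|\Delta_{J-1}|\ge b/2\ge|y_J|$. Together with~\eqref{eq:err}, this gives $p(\one_{S'}y_J^2)\le6c\lambda|R^Jg|^2+\tilde O(\tau^2/\lambda)$.

Fact~\ref{fact:jensen} gives $\Phi_\lambda(S')\le\Tr(\Sigma_{S'}R^{2J})=p(\one_{S'}|R^J\psi|^2)$. Let $B$ be the set of points of $S$ where $|y_J|<|R^J\psi|/10$. Then
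\[
\Phi_\lambda(S')\le p(\one_B|R^J\psi|^2)+600c\lambda|R^Jg|^2+\tilde O(\tau^2/\lambda).
\]
The first two terms depend on $g$ but not on the oracle. Each point is in $B$ with probability at most $1/10$, so the first term has expectation at most $\Phi/10$. For the second, split the eigenvalues of $\Sigma$ at $\lambda$ to get $\E|R^Jg|^2=\Tr R^{2J}\le\Phi/\lambda+n4^{-J}\le\Phi/\lambda+\tau^2$. So the right side has expectation at most $\Phi/5+\tilde O(\tau^2/\lambda)$.

\medskip\noindent\emph{Iterating.}
We always have $\Phi\le1$. After $O(L)$ passes, Markov's inequality therefore gives $\Phi_\lambda(S)=\tilde O(\tau^2/\lambda)$ with probability at least $1-L^{-5}$.

We do this for each $\lambda=2^i\lambda_0\le1$ with $i\ge0$, in decreasing order, starting from $S=S_0$ and $\Lambda=1$. After level $\lambda$, we have $\|\Sigma_S\|\le2J\lambda+\tilde O(\tau^2/\lambda)$, and we use this bound as $\Lambda$ for the next level. Thus $\Lambda/\lambda=\tilde O(1+\tau^2/\lambda_0^2)$ throughout, which gives the number of rounds. We abort if this number is exceeded. The total $\nu$-mass removed is $O(L\sigma^2/\lambda_0)=O(1/L)$.
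\end{proof}

\subsubsection{Filtering with Momentum}\label{sec:mom}

The second phase maintains a set $S$, a position $\theta$, and a velocity $v$. Its analysis uses the energy
\[
\mathcal E_S(\theta,v)=F_S(\theta)+\frac\lambda2|v|^2,\qquad\text{where}\quad F_S(\theta)=\frac12\,p\big(\one_S(1+\ip\theta\psi)^2\big).
\]
Shrinking $S$ cannot increase the energy. In Algorithm~\ref{alg:mom}, the functions $\ip\theta\psi$ and $\ip{\theta+v}\psi$ are always bounded by $\delta/8$ on $S$. By Fact~\ref{fact:vec}, each estimate in the algorithm therefore takes one round of $O(n)$ queries and has error at most some $\kappa=O(\tau)$.

\begin{algorithm}[ht]
\caption{Filtering with Momentum}\label{alg:mom}
\hspace*{\algorithmicindent}\textbf{Input:} A set $S\subseteq S_0$, a number of steps $T$, a parameter $\lambda$\\
\hspace*{\algorithmicindent}\textbf{Output:} A function $z:\X\to[0,1]$
\begin{algorithmic}[1]
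\State $\theta\gets0$, $v\gets0$, $j\gets0$
\While{$j<T$}
\State Let $w=\one_S(1+\ip{\theta+v}\psi)$, and obtain an estimate $\hat g$ of $g=p(w\psi)=\nabla F_S(\theta+v)$.
\State Let $v'=v-\hat g/\lambda$ and $\theta'=\theta+v'$.
\State Let $S'$ be the set of $x\in S$ with $|\ip{\theta'}{\psi(x)}|\le\delta/8$ and $|\ip{\theta'+v'}{\psi(x)}|\le\delta/8$.
\State Obtain an estimate $\hat{\mathcal E}$ of $\mathcal E_{S'}(\theta',v')$.
\If{$\hat{\mathcal E}\le\frac12+\frac{j+1}T-\kappa$} \Comment{accept the step}
\State $j\gets j+1$, $z_j\gets w$, $(S,\theta,v)\gets(S',\theta',v')$
\Else \Comment{reject the step}
\State $S\gets\{x\in S:\ip{\hat g}{\psi(x)}^2\le\lambda|\hat g|^2/2\}$
\EndIf
\EndWhile
\State \textbf{return} $z=\frac1{(1+\delta/8)T}\sum_{j=1}^Tz_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mom}
Suppose that $K\sigma^2T^2\le\lambda\le1$ and that the input set satisfies $\Tr(\Sigma_S-\frac\lambda4I)_+\le T\lambda/4$. Then Algorithm~\ref{alg:mom} stops within $4T$ rounds, and its output satisfies
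\[
\nu(1-z)\le\nu(\X\setminus S)+\delta/2\qquad\text{and}\qquad|p(z\psi)|\le2\sqrt\lambda/T .
\]
\end{lemma}

\begin{proof}
Since $\tau\le\sigma$ and $K$ is large, we have $\kappa\le\sqrt\lambda/(4T)$. We claim that $\mathcal E_S(\theta,v)\le\frac12+\frac jT$ at all times. This holds at the start, the test enforces it for accepted steps, and a rejection only shrinks $S$. In particular, $|v|\le\sqrt{3/\lambda}$ at all times.

We first bound the number of rounds. Suppose that $\hat g^\top\Sigma_S\hat g\le\lambda|\hat g|^2$. We show that the step is then accepted. The function $F_S$ is a convex quadratic with Hessian $\Sigma_S$, and $\theta'-(\theta+v)=v'-v=-\hat g/\lambda$. Therefore
\[
F_S(\theta')\le F_S(\theta+v)+\ip g{v'-v}+\frac\lambda2|v'-v|^2\le F_S(\theta)+\ip g{v'}+\frac\lambda2|v'-v|^2 .
\]
Since $\hat g=\lambda(v-v')$, we have $\ip{\hat g}{v'}+\frac\lambda2|v'-v|^2=\frac\lambda2(|v|^2-|v'|^2)$. It follows that
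\[
\mathcal E_{S'}(\theta',v')\le\mathcal E_S(\theta',v')\le\mathcal E_S(\theta,v)+\kappa|v'| .
\]
This gives $\frac\lambda2|v'|^2\le\frac32+\kappa|v'|$, and so $|v'|\le2/\sqrt\lambda$. Then $\hat{\mathcal E}\le\frac12+\frac jT+2\kappa/\sqrt\lambda+\kappa$. The test passes because $2\kappa/\sqrt\lambda+2\kappa\le1/T$.

So at a rejection, the quadratic form of $\Sigma_S$ at the unit vector $\hat g/|\hat g|$ exceeds $\lambda$. After the deletion it is at most $\lambda/2$. The matrix removed from $\Sigma_S$ is thus positive semidefinite with an eigenvalue above $\lambda/2$. By Fact~\ref{fact:jensen}, $\Tr(\Sigma_S-\frac\lambda4I)_+$ drops by at least $\lambda/4$. This quantity never increases, so there are at most $T$ rejections. There are at most $2T$ iterations in all, each taking two rounds.

Next we bound $|p(z\psi)|$. The estimates $\hat g$ from the accepted steps sum to $-\lambda v$, where $v$ is the final velocity. Hence
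\[
|p(z\psi)|\le\kappa+\frac{\lambda|v|}T\le\kappa+\frac{\sqrt{3\lambda}}T\le\frac{2\sqrt\lambda}T .
\]

Finally, we bound $\nu(1-z)$. By~\eqref{eq:sketch}, the rejections remove $\nu$-mass at most $2T\sigma^2/\lambda$. Let $v_1,\dots,v_T$ be the accepted velocities. Each position is a partial sum of them, so a point removed in an accepted step has $2\sum_j|\ip{v_j}\psi|>\delta/8$. Since $\nu(|\ip{v_j}\psi|)\le\sigma\sqrt{3/\lambda}$, such points have $\nu$-mass at most $16T\sigma\sqrt{3/\lambda}/\delta$. For large $K$, each of these two masses is at most $\delta/8$. On the points that are never removed, $z\ge(1-\delta/8)/(1+\delta/8)\ge1-\delta/4$.
\end{proof}

It remains to combine the two phases.

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
We may assume that $T\le\lceil\sigma^{-2/5}\rceil$. Indeed, since $\tau\le\sigma$, the hypothesis of the lemma already holds at that value of $T$. Set
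\[
\lambda_0=L^a\sigma^2T^2,\qquad\lambda=8J\lambda_0,
\]
for a large constant $a\ge2$. Then $\lambda=\tilde O(\sigma^{6/5})$. If $\lambda>1$, it follows that $\sigma=\tilde\Omega(1)$, and we can return $z\equiv1$.

Otherwise, apply Lemma~\ref{lem:prep}. From $\tau\le\sigma^2T^{5/2}$ we get $\tau^2/\lambda_0^2\le T/L^{2a}$. So the first phase takes $\tilde O(T)$ rounds. For large $a$, it returns a set $S$ with $\nu(\X\setminus S)=o(1)$ and
\[
\Tr\big(\Sigma_S-\tfrac\lambda4I\big)_+\le T\lambda_0\le T\lambda/4 .
\]
Lemma~\ref{lem:mom} then gives $z$ with $\nu(1-z)\le\delta$ and $|p(z\psi)|\le2\sqrt\lambda/T=\tilde O(\sigma)$. By~\eqref{eq:sketch}, $|p(z\phi)|=\tilde O(\sigma)$. Every round uses $O(n)=\tilde O(\sigma^{-2})$ queries, and the failure probability is at most $L^{-3}+O(1/k)\le L^{-2}$.
\end{proof}

\end{document}
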